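# Classification uncertainty quantification: Finite-sample simultaneous oracle ROC confidence bands of minimax area

Claude

*Autonomous unpublished manuscript*

**Abstract:** The oracle Receiver Operating Characteristic (ROC) curve of a test set is the curve produced by the true risk scores. Zheng, Yang and Song state that, given a consistent proxy for these scores, their conformal band covers the oracle sensitivity at one threshold with asymptotic probability at least $1-2\alpha$. We show that this probability can tend to zero. In the same logistic model, we construct a band that needs no proxy and covers the oracle sensitivity and specificity at all thresholds with probability at least $1-\alpha$. This holds for every sample size $n$, every matrix of $p$ features and every coefficient vector. If the true scores are bounded by a small multiple of $\log n$ and the test classes have size of order $n$, the area of the band is $O(\sqrt{p\min(p,\log n)/n})$ for $p\le n^{1/3}/\log n$, and $O(\sqrt{p/(n\log n)})$ for $n^{1/3+\varepsilon}\le p\le n^{1-\varepsilon}$. Both rates are minimax optimal, including the logarithms.

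*Key words and phrases:* Deconvolution, logistic model, minimax rate, simultaneous inference, Youden index.

## 1. Introduction

A fitted classifier is usually judged by its ROC curve on test data. To learn how much accuracy was lost in training, one would compare this curve with the one that the true risk scores produce on the same data. The true scores are never observed, so the comparison needs a confidence band. Zheng, Yang and Song (2025), henceforth ZYS, proposed a conformal band for this purpose. We first show that their coverage theorem fails without further assumptions. We then replace it by a finite-sample simultaneous guarantee, and determine how narrow a band with such a guarantee can be.

### 1.1 Problem setting and oracle ROC curve

We observe labels $y_i\in\{0,1\}$ and features $z_i\in\mathbb R^p$, $i=1,\dots,n$. Here $n$ counts training, calibration and test cases together, and $p$ counts all recorded features. As in ZYS, the labels follow a logistic model in an unknown subset of the features. Thus, given the $n\times p$ feature matrix $Z$, they are independent with
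$$y_i\sim \mathrm{Ber}\{\pi(\eta_i^*)\},\qquad \eta^*=Z\beta^*,\qquad \pi(t)=1/(1+e^{-t}). \tag{1.1}$$
Nothing is assumed about $Z$.

Let $\mathcal I_{tst}$ be the fixed set of test indices. For $k=0,1$, put $\mathcal I_k=\{j\in\mathcal I_{tst}:y_j=k\}$, $m_k=|\mathcal I_k|$ and $N_k(c)=\sum_{j\in\mathcal I_k}1(\eta_j^*>c)$. The targets are
$$Sens_0(c)=N_1(c)/m_1,\qquad 1-Spec_0(c)=N_0(c)/m_0. \tag{1.2}$$
Statements about an empty class are void. We measure a band by its interval length, averaged over thresholds on the probability scale:
$$\mathrm{Area}(CI)=\int \mathrm{LEN}\{CI(c)\}\,d\pi(c).$$

Hsu and Lieli (2021) give asymptotic uniform ROC bands for an estimated index, in fixed dimension and under density conditions. Li and Engelhard (2026) bound the optimal area under the curve, given intervals that cover the true risks. Batch predictive inference (Lee et al., 2024) is valid in finite samples, but calibrates on observed scores. Without a model, intervals for the true risks generally cannot shrink (Barber, 2020). Within (1.1), the likelihood ratio sets of Chardon et al. (2026) are valid for all designs and parameters. Projecting such a set gives a simultaneous band, but its area can be polynomially larger than necessary (Example 2).

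The closest rates concern point estimation from counts. Han et al. (2018) find the rate $\sqrt{p/(n\log n)}$, with a transition near $p=n^{1/3}$, for a sorted multinomial vector of length $p$. Vinayak et al. (2019) treat populations of binomial parameters. These settings are analogous to a single categorical feature. We treat confidence bands and arbitrary features, for which the errors of the fitted scores are dependent, biased and of unequal size.

### 1.2 Point-wise conformal ROC confidence bands

Let $\eta_{tr}$ be a trained linear classifier and $\hat\eta^*$ a proxy for the true score. Let $q_{lo}$ and $q_{up}$ be the empirical $\alpha/2$ and $1-\alpha/2$ quantiles of $\hat\eta^*-\eta_{tr}$ over the positive calibration cases. The band of ZYS is
$$CI_{cf}(c)=\Big[\frac1{m_1}\sum_{j\in\mathcal I_1}1\{\eta_{tr}(z_j)+q_{lo}>c\},\ \frac1{m_1}\sum_{j\in\mathcal I_1}1\{\eta_{tr}(z_j)+q_{up}>c\}\Big].$$
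They assume that the proxy is consistent in probability (their Condition 1), and that $\eta^*-\eta_{tr}$ is continuously distributed and integrable (their Condition 2). Their Theorem 1 asserts that $P\{Sens_0(c)\in CI_{cf}(c)\}\ge1-2\alpha-o(1)$ at a randomly chosen $c$.

**Example 1.** Let $X\sim N(0,1)$, $B\sim\mathrm{Ber}(\alpha/4)$ and a uniform sign $S$ be independent. Take $z=((1-B)X,\ BX,\ Se^X)$ and $\beta^*=(1,1,0)$, so that $\eta^*=X$. Let $\eta_{tr}$ be the logistic maximum likelihood fit on the first and third features. Use any consistent proxy, for instance $\log|Se^X|$, which is exact. The fitted coefficients differ from $(1,0)$ almost surely, so Condition 2 also holds given the training data.

**Proposition 1.** *In Example 1, let all three sample sizes tend to infinity. For every compact $\mathcal C\subset\mathbb R\setminus\{0\}$,*
$$P\{Sens_0(c)\in CI_{cf}(c)\text{ for some }c\in\mathcal C\}\to0 .$$

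Coverage therefore tends to zero at every fixed $c\ne0$. It also tends to zero when $c$ is the oracle score of a random positive test case, the choice made in the proof in ZYS. The gap in that proof is that its upper bound on the lower endpoint omits the cases with $c<\eta_{tr}(z_j)+q_{lo}\le\eta_j^*$.

## 2. Simultaneous ROC confidence band

### 2.1 Construction of the band

Fix $\alpha\in(0,1/2)$, $\varepsilon\in(0,1/3)$ and a small $\delta>0$. Put
$$\sigma=\sqrt{p/n},\qquad M=\delta\log n .$$
Algorithm 1 in Appendix A sets aside the cases of high leverage. For the others, it computes a score estimate $\hat\eta_j$ and a standard error $\hat s_j$. It then replaces each $1(\eta_j^*>c)$ in (1.2) by $g^-(\hat\eta_j-c,\hat s_j)$ for the lower limit, and by $g^+(\hat\eta_j-c,\hat s_j)$ for the upper limit.

For $p<n^{1/3+\varepsilon}$ we use shifted indicators,
$$g^\pm(x,s)=1\{x\pm\gamma(s+\sigma)>0\},\qquad \gamma=4\sqrt{\min(p/\alpha,\log n)}. \tag{2.1}$$

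For $p\ge n^{1/3+\varepsilon}$ we let the errors of different cases cancel. Let $K(x)=1/(1+x^2)$, which satisfies
$$K(x+u)\le2(1+u^2)K(x). \tag{2.2}$$
Fix an even Schwartz probability density $J$ whose Fourier transform $\hat J$ is supported in $[-1,1]$. Define $J_\theta$ by $\hat J_\theta(t)=\hat J(t)e^{\theta^2t^2/2}$, and put
$$G_\theta^\pm=(1_{(0,\infty)}\pm C_0K)*J_\theta .$$
The constant $C_0$ is chosen so that $\pm\{G_0^\pm(x)-1(x>0)\}\ge K(x)$ for all $x$. This is possible because the tail integrals of $J$ are $O(K)$, while $K*J$ is at least a positive multiple of $K$ by (2.2). We set
$$g^\pm(x,s)=G^\pm_{s/h(s)}\{x/h(s)\},\qquad h(s)=(s+\sigma)/\sqrt M. \tag{2.3}$$
This combines band-limited majorants in the style of Beurling and Selberg (see Vaaler, 1985) with the deconvolution kernel of Stefanski and Carroll (1990). The surplus $K$ will absorb the sampling error, however closely the true scores cluster.

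Finally, the limits are widened by $\Lambda/m_k$. The integer $\Lambda$ is the smallest that gives coverage $1-\alpha$ throughout model (1.1), and it does not depend on the observed labels. The main work is to prove that $\Lambda$ is negligible for every $Z$.

### 2.2 Theoretical coverage guarantee

Let $CI_1$ and $CI_0$ be the output of Algorithm 1, and define
$$r(n,p)=\begin{cases}\sqrt{p\min(p,\log n)/n},& p<n^{1/3+\varepsilon},\\[2pt] \sqrt{p/(n\log n)},& n^{1/3+\varepsilon}\le p\le n^{1-\varepsilon}.\end{cases}$$

**Theorem 1.** *There are $\delta=\delta(\varepsilon)>0$ and $C=C(\alpha,\varepsilon)$ such that the following hold for all $n\ge2$, all $Z$ and all $\beta^*$.*

*(i) The bands cover simultaneously:*
$$P\{Sens_0(c)\in CI_1(c)\text{ and }1-Spec_0(c)\in CI_0(c)\text{ for all }c\in\mathbb R\mid Z\}\ge1-\alpha .$$

*(ii) If $p\le n^{1-\varepsilon}$ and $\|\eta^*\|_\infty\le\delta\log n$, then with conditional probability at least $1-4/n$,*
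$$\mathrm{Area}(CI_k)\le C\,(n/m_k)\,r(n,p),\qquad k=0,1 .$$

*(iii) If $p\le n^{1-\varepsilon}$, then $\mathrm{Area}(CI_k)\le C(n/m_k)(p\log n/n)^{1/4}$ for every outcome, with no bound on $\eta^*$.*

The bound on $\eta^*$ in (ii) holds with probability tending to one when the true scores are uniformly sub-Gaussian. The next theorem shows that the rate in (ii) cannot be improved, even if coverage is required only unconditionally and only for bounded scores.

**Theorem 2.** *Let $|\mathcal I_{tst}|\ge\lambda n$ for a fixed $\lambda>0$. Suppose that $p\le n^{1/3}/\log n$ or $n^{1/3+\varepsilon}\le p\le n^{1-\varepsilon}$. There is $c_\alpha>0$ such that, for all large $n$, some distribution of i.i.d. features has the following property. If a band $CI$ covers $Sens_0$ at all thresholds with probability at least $1-\alpha$ whenever $|z^T\beta^*|\le2$ almost surely, then for some such $\beta^*$,*
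$$P\{\mathrm{Area}(CI)\ge c_\alpha\, r(n,p)\}\ge c_\alpha .$$

**Remark 1.** In Theorem 2, $m_1$ is of order $n$ with probability tending to one. Hence the minimax area has order $p/\sqrt n$ up to $p=\log n$, and order $\sqrt{p\log n/n}$ from there up to $n^{1/3}/\log n$. It has order $\sqrt{p/(n\log n)}$ between $n^{1/3+\varepsilon}$ and $n^{1-\varepsilon}$. The last rate is smaller than $\sqrt{p/n}$, the usual error of a single fitted score.

### 2.3 Interval length and Youden index

A confidence set for $\beta^*$ can give much longer intervals.

**Example 2.** Let $n^{1/3}\le p\le n^{1-\varepsilon}$. Take $p$ equal groups, each half in the test set, with indicator features and $\beta_l^*=l/p$. The log-likelihood ratio at $\beta^*$ is of order $p$, so a valid likelihood ratio set has a cutoff of at least that order. The curvature of the log-likelihood is at most $n/(4p)$ in each coordinate. The set therefore contains a ball around the maximum likelihood estimate $\hat\beta$ with squared radius of order $p\sigma^2$.

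Let $u$ be a small multiple of $\sigma^{2/3}$. Since $\|\hat\beta-\beta^*\|_\infty=O_P(\sigma\sqrt{\log n})=o_P(u)$, about $pu$ coordinates of $\hat\beta$ lie in $(c-u,c]$, uniformly in $c\in[1/4,3/4]$. Moving them across $c$ uses squared distance $O(pu^3)$, so stays in the ball, and changes the sensitivity at $c$ by order $u$. Thus the projected band has area at least of order $(p/n)^{1/3}$ with probability tending to one.

Simultaneous coverage also permits thresholds chosen from the data. Write $CI_k=[L_k,U_k]$. On the event in Theorem 1(i), the oracle Youden index satisfies
$$\sup_c\{L_1(c)-U_0(c)\}\le\max_c\{Sens_0(c)+Spec_0(c)-1\}\le\sup_c\{U_1(c)-L_0(c)\}.$$
On the same event, subtracting any classifier's empirical sensitivity from $CI_1$ gives a band for its gap from the oracle.

## 3. Discussion

Theorem 1 replaces a point-wise asymptotic claim at level $1-2\alpha$ by a simultaneous finite-sample guarantee at level $1-\alpha$, without Conditions 1 and 2 of ZYS. Because it conditions on $Z$, it allows dependent features and covariate shift. It does rely on model (1.1), and it is a guarantee for a new band, as Proposition 1 makes necessary.

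Three questions remain. First, for $n^{1/3}/\log n<p<n^{1/3+\varepsilon}$, our upper bound and the lower bound proved in Appendix B differ by a factor of order $\log n$. Second, we do not know whether the rate in (ii) is attainable for arbitrarily large scores. Third, our results are statistical. We do not give an efficient implementation of Steps II–IV below, and the constants have not been tuned for practice.

## Appendix

## A Algorithm for ROC confidence bands

Put $\tau=\sigma^{2/3}$ and $D=e^M$, and let $V$ be the column space of $Z$. Functions act on vectors coordinatewise. All choices are made by fixed measurable rules.

Step I.a uses Lemma 1 of Cohen et al. (2015). It states that for every $n\times p$ matrix $Z$ and every $u>0$, there are weights $\omega_i\in[0,1]$, at most $p/u$ of them different from 1, such that the orthogonal projection $\Pi$ onto the column space of $\mathrm{diag}(\omega)Z$ has $\max_i\Pi_{ii}\le u$. Step I.b is outlier removal in the manner of Dunagan and Vempala (2004).

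**Algorithm 1.** Simultaneous bands for $Sens_0$ and $1-Spec_0$.

**Step I.a:** Choose $\omega$ and $\Pi$ as above with $u=D^{-6}$. Let $A_0=\{i:\omega_i=1\}$.

**Step I.b:** Let $q_i^T$, $i\in A_0$, be the rows of a matrix whose columns are an orthonormal basis of the restriction of $V$ to $A_0$. Start with $A=A_0$. While some $i\in A$ satisfies
$$q_i^T\Big(I/n+\sum_{l\in A}q_lq_l^T\Big)^{-1}q_i>\tau^2,$$
delete one such $i$ from $A$. Let $Q$ have rows $q_i^T$, $i\in A$. For a positive diagonal matrix $W$, put
$$U(W)=Q(I/n+Q^TWQ)^{-1}Q^T.$$
Vectors multiplied by $U(W)$ or $Q^T$ are restricted to $A$.

**Step II:** For $\eta\in V$, let $W_\eta=\mathrm{diag}\{\pi'(\eta_i):i\in A\}$ and $U_\eta=U(W_\eta)$. Call $\eta$ *admissible* if $\|\eta\|_\infty\le M$ and, for all $i\le n$ and $j\in A$,
$$[\Pi\{y-\pi(\eta)\}]_i^2\le\Pi_{ii}\log n,\qquad [U_\eta\{y-\pi(\eta)\}]_j^2\le(U_\eta^2)_{jj}\log n .$$

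**Step III.a:** If an admissible vector exists, choose one, $\eta^\circ$, with matrices $W^\circ$ and $U^\circ$. On $A$, put
$$a^\circ=U^\circ\{y-\pi(\eta^\circ)\},\qquad \hat\eta=\eta^\circ+a^\circ,\qquad \hat s_j^2=(U^\circ W^\circ U^\circ)_{jj}.$$
Set
$$F_k^\pm(c)=\sum_{j\in\mathcal I_k\cap A}g^\pm(\hat\eta_j-c,\hat s_j)+\sum_{j\in\mathcal I_k\setminus A}1(\eta_j^\circ\pm\sigma^{4/9}>c).$$

**Step III.b:** Otherwise let $\nu=\{p\log(2n+1)/n\}^{1/4}$. Choose $\eta^\dagger\in V$ such that
$$\sum_i\{y_i-\pi(\eta_i^\dagger)\}\,\mathrm{sign}(v_i)\le n\nu^2\quad\text{for all }v\in V, \tag{A.1}$$
taking $\eta^\dagger=0$ if there is none. Set $F_k^\pm(c)=\sum_{j\in\mathcal I_k}1\{\pi(\eta_j^\dagger)\pm\nu>\pi(c)\}\pm2n\nu$.

**Step IV:** Let $\Lambda$ be the smallest nonnegative integer such that, for every value of $\beta^*$ in (1.1),
$$P\{F_k^-(c)-\Lambda\le N_k(c)\le F_k^+(c)+\Lambda\text{ for all }c\text{ and }k\mid Z\}\ge1-\alpha. \tag{A.2}$$
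It exists because there are finitely many label vectors and each $F_k^\pm$ is bounded.

**Step V:** Output $CI_k(c)=[\{F_k^-(c)-\Lambda\}/m_k,\ \{F_k^+(c)+\Lambda\}/m_k]\cap[0,1]$. If the two limits cross at some $c$, so that coverage has already failed, output the empty band.

## B Proof of Theorem 1 and Theorem 2

Until the end of the proof of Theorem 1, we condition on $Z$, assume $p\le n^{1-\varepsilon}$, and take $n\ge n_0(\alpha,\varepsilon)$. **No bound on $\eta^*$ is assumed.**

Write $a\preccurlyeq b$ if $a\le n^{C\delta}b$ for an absolute constant $C$. Thus fixed powers of $D$ and of $\log n$ are $\preccurlyeq1$. Since $\sigma\le n^{-\varepsilon/2}$, we can take $\delta$ to be so small a multiple of $\varepsilon$ that
$$n^{C\delta}\sigma^{1/9}\le n^{-\varepsilon/19} \tag{B.1}$$
for each of the finitely many constants $C$ that occur.

**Lemma 1.** *We have $|A_0^c|\preccurlyeq p$ and $|A^c|\preccurlyeq n\sigma^{2/3}$. If $W_{ii}\ge1/(4D)$ for all $i$, then $U=U(W)$ satisfies*
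$$\|U\|_{op}\preccurlyeq1,\qquad\max_{i,j}|U_{ij}|\preccurlyeq\tau^2,\qquad\max_j(U^2)_{jj}\preccurlyeq\tau^2,\qquad\mathrm{tr}(U^2)\preccurlyeq p .$$

*Proof of Lemma 1.* Step I.a gives $|A_0^c|\le pD^6$. Each deletion in Step I.b multiplies $\det(I/n+\sum_{l\in A}q_lq_l^T)$ by at most $1-\tau^2$. In total this determinant falls by a factor of at most $(n+1)^p$. Hence there are at most $p\log(n+1)/\tau^2\preccurlyeq n\sigma^{2/3}$ deletions.

The matrix $U(I)$ has norm at most 1, trace at most $p$ and diagonal entries at most $\tau^2$. Both $U$ and $4D\,U(I)-U$ are positive semidefinite. The claims now follow from $U_{ij}^2\le U_{ii}U_{jj}$ and $(U^2)_{jj}\le\|U\|_{op}U_{jj}$. □

Define
$$\xi=y-\pi(\eta^*),\qquad W^*=W_{\eta^*},\qquad\bar W=\mathrm{diag}[\pi'\{\min(|\eta_i^*|,M)\}:i\in A],$$
$$\bar U=U(\bar W),\qquad a=\bar U\xi,\qquad s_j^2=\mathrm{Var}(a_j)=(\bar UW^*\bar U)_{jj}.$$
Since $\pi'(t)\ge e^{-|t|}/4$, Lemma 1 applies to both $\bar U$ and $U^\circ$.

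Let $\mathcal E$ be the event that $(\Pi\xi)_i^2\le\Pi_{ii}\log n$ for all $i$, and $a_j^2\le(\bar U^2)_{jj}\log n$ for all $j\in A$. Hoeffding's inequality gives $P(\mathcal E)\ge1-4/n$. If $\|\eta^*\|_\infty\le M$, then $\eta^*$ is admissible on $\mathcal E$.

Lemma 1 and (B.1) also give $\max|\bar U_{ij}|\le\sigma/\log n$. By Bernstein's inequality,
$$P\{|a_j|>s_j\sqrt{2t}+t\sigma/\log n\}\le2e^{-t},\qquad t>0. \tag{B.2}$$

When $\eta^\circ$ exists, call $j$ *regular* in either of two cases:

- $j\in A$, $|\eta_j^*|\le M+1$ and $|\hat\eta_j-\eta_j^*-a_j|+|\hat s_j-s_j|\le\sigma^{10/9}$;
- $j\notin A$ and $|\eta_j^*-\eta_j^\circ|\le\sigma^{4/9}$.

**Lemma 2.** *On $\mathcal E$, if $\eta^\circ$ exists, the number of irregular indices is $\preccurlyeq n\sigma^{10/9}$.*

*Proof of Lemma 2.* Let $\rho(t)=\min(t^2,|t|)$ and $\kappa=e^{-M-2}/4$. For $|u|\le M+1$, $|r|\le\kappa/2$ and all real $t$,
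$$t\{\pi(u+t)-\pi(u)\}\ge\kappa\rho(t),\qquad|rt|\le\kappa\rho(t)/2+r^2/(2\kappa). \tag{B.3}$$
The first inequality holds because $\pi'\ge\kappa$ on $[u-1,u+1]$. For the second, consider $|t|\le1$ and $|t|>1$ separately.

*The initial error.* Let $\Delta=\eta^*-\eta^\circ$ and $r=\Pi\{\pi(\eta^*)-\pi(\eta^\circ)\}$. Admissibility and $\mathcal E$ give $r_i^2\le4\Pi_{ii}\log n\le\kappa^2/4$. The vector $(\omega_i\Delta_i)$ lies in the range of $\Pi$, so
$$\sum_i\omega_i\Delta_i\{\pi(\eta_i^*)-\pi(\eta_i^\circ)\}=\sum_i\omega_i\Delta_ir_i .$$
Applying (B.3) to the two sides gives
$$\sum_{i\in A_0}\rho(\Delta_i)\le\kappa^{-2}\|r\|^2\preccurlyeq p. \tag{B.4}$$
Write $\Delta_i=q_i^Tv_\Delta$ on $A_0$. Since $t^2\le\rho(t)+\rho(t)^2$, we have $\|v_\Delta\|^2=\sum_{i\in A_0}\Delta_i^2\preccurlyeq p^2$.

*The one-step error.* We have $a^\circ=Qv^\circ$ and $a=Qv$, where
$$Q^T\{y-\pi(\eta^\circ)\}=Q^TW^\circ a^\circ+v^\circ/n,\qquad Q^T\xi=Q^T\bar Wa+v/n .$$
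By Lemma 1, admissibility and $\mathcal E$, both $a$ and $a^\circ$ have sup-norm $\preccurlyeq\tau$ and squared Euclidean norm $\preccurlyeq p$.

On $A$, put $u=\eta^\circ+a^\circ-a$ and $b=\eta^*-u$. Then $\|u\|_\infty\le M+1$ and $\hat\eta-\eta^*-a=-b$. Also $b=Q(v_\Delta-v')$ with $v'=v^\circ-v$. Subtracting the two displayed equations gives
$$Q^T\{\pi(u+b)-\pi(u)\}=Q^Tr'+v'/n, \tag{B.5}$$
where $r'=W^\circ a^\circ-\bar Wa-\pi(u)+\pi(\eta^\circ)$. Taylor's theorem yields
$$|r_i'|\le|W_{ii}^\circ-\bar W_{ii}|\,|a_i|+(a_i^\circ-a_i)^2 .$$
Moreover $(W_{ii}^\circ-\bar W_{ii})^2\le\min(\Delta_i^2,1)\le\rho(\Delta_i)$. Hence $\|r'\|^2\preccurlyeq\tau^2p$ by (B.4). Also $\|r'\|_\infty\preccurlyeq\tau$, so $\|r'\|_\infty\le\kappa/2$.

Multiply (B.5) by $(v_\Delta-v')^T$. Using (B.3) and $(v_\Delta-v')^Tv'\le\|v_\Delta\|^2/4$, we get
$$\sum_{j\in A}\rho(b_j)\preccurlyeq\tau^2p+p^2/n\preccurlyeq\tau^2p. \tag{B.6}$$

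*The standard errors.* The numbers $\hat s_j$ and $s_j$ are the row norms of $U^\circ(W^\circ)^{1/2}$ and $\bar U(W^*)^{1/2}$. Since $U^\circ-\bar U=\bar U(\bar W-W^\circ)U^\circ$, these two matrices differ by
$$\bar U(\bar W-W^\circ)U^\circ(W^\circ)^{1/2}+\bar U\{(W^\circ)^{1/2}-(W^*)^{1/2}\}.$$
In each term $\bar U$ is followed by a diagonal matrix $T$ with $T_{ii}^2\le\rho(\Delta_i)$, because $\pi'$ and $\sqrt{\pi'}$ are 1-Lipschitz with values in $[0,1]$. For such a $T$,
$$\|\bar UT\|_F^2=\sum_i(\bar U^2)_{ii}T_{ii}^2\preccurlyeq\tau^2p .$$
As $\|U^\circ\|_{op}\preccurlyeq1$, it follows that
$$\sum_{j\in A}(\hat s_j-s_j)^2\preccurlyeq\tau^2p. \tag{B.7}$$

By Lemma 1, (B.4), (B.6), (B.7) and Markov's inequality, the number of irregular indices is
$$\preccurlyeq p+p\sigma^{-8/9}+\tau^2p\,\sigma^{-20/9}\preccurlyeq n\sigma^{10/9}.\qquad □$$

**Lemma 3.** *Let $g^\pm$ be given by (2.3), let $s\ge0$, $h=h(s)$ and $\zeta\sim N(0,1)$. For all real $x$:*

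*(a) $\pm\{E\,g^\pm(x+s\zeta,s)-1(x>0)\}\ge K(x/h)$;*

*(b) $|g^\pm(x,s)-1(x>0)|+h|\partial_sg^\pm(x,s)|+\sum_{l=1}^3h^l|\partial_x^lg^\pm(x,s)|\preccurlyeq K(x/h)$;*

*(c) $\int(g^+-g^-)(x-c,s)\,d\pi(c)\le Ch\,\pi'(x)+n^{C\delta}h^{3/2}$, with $C$ absolute.*

*Proof of Lemma 3.* Put $\theta=s/h\le\sqrt M$. Convolving $J_\theta$ with $N(0,\theta^2)$ gives $J$. The expectation in (a) is therefore $G_0^\pm(x/h)$, which proves (a).

Derivatives of $\hat J_\theta(t)$ in $(t,\theta)$ of any fixed order vanish outside $[-1,1]$ and are $\preccurlyeq1$ in absolute value. By Fourier inversion and integration by parts,
$$|J_\theta|+|J_\theta'|+|J_\theta''|+|\partial_\theta J_\theta|\preccurlyeq K^3 .$$
Also $\int J_\theta=1$ and $\int\partial_\theta J_\theta=0$. Together with (2.2), this gives $|G_\theta^\pm-1_{(0,\infty)}|+|\partial_\theta G_\theta^\pm|\preccurlyeq K$.

For $l=1,2,3$, we have $(G_\theta^\pm)^{(l)}=J_\theta^{(l-1)}\pm C_0K^{(l)}*J_\theta$ and $|K^{(l)}|\le CK^{3/2}$. Hence $|(G_\theta^\pm)^{(l)}|\preccurlyeq K^{3/2}$, and in particular $|x(G_\theta^\pm)'(x)|\preccurlyeq K(x)$. Part (b) follows by the chain rule, since $0\le dh/ds\le1$ and $0\le d\theta/ds\le1/h$.

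The integral in (c) equals $2C_0h\int(K*J_\theta)(t)\,\pi'(x-ht)\,dt$. Now use $\int K*J_\theta=\int K$, $|K*J_\theta|\preccurlyeq K$ and $|\pi'(x-ht)-\pi'(x)|\le|ht|^{1/2}$. □

Define the nonrandom quantities
$$\mathcal J=\{j\in A\cap\mathcal I_{tst}:|\eta_j^*|\le M+1\},\quad h_j=h(s_j),\quad K_j=K\Big(\frac{\eta_j^*-c}{h_j}\Big),\quad R(c)=\sum_{j\in\mathcal J}K_j .$$

**Lemma 4.** *Fix $c$, $k$ and a sign. With $g^\pm$ as in (2.3), let*
$$f=\pm\sum_{j\in\mathcal J}1(y_j=k)\{g^\pm(\eta_j^*+a_j-c,s_j)-1(\eta_j^*>c)\}.$$
*Then $f\ge R(c)/(24D)-n^{C\delta}\sigma^{-2}$ with probability at least $1-n^{-5}$.*

*Proof of Lemma 4.* We bound the mean of $f$ from below and then its fluctuation.

*The mean.* Fix $j\in\mathcal J$ and condition on $y_j=k$. Following Lindeberg, replace the summands of $a_j=\sum_i\bar U_{ji}\xi_i$ one at a time by independent $N(0,\bar U_{ji}^2W_{ii}^*)$ variables. The final sum is $N(0,s_j^2)$.

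At each replacement, the sum of the other terms is independent of the term replaced. Its second moment is at most $s_j^2+\bar U_{jj}^2\preccurlyeq h_j^2$, and $|\bar U_{ji}|\le h_j$. By (2.2), the derivative bounds of Lemma 3(b) can therefore be used in expectation with $K_j$ on the right.

For $i\ne j$, the first two moments match. A third-order Taylor expansion bounds the change in expectation by $\preccurlyeq W_{ii}^*|\bar U_{ji}|^3h_j^{-3}K_j$. For $i=j$, a first-order expansion bounds it by $\preccurlyeq\bar U_{jj}h_j^{-1}K_j$. The total change is
$$\preccurlyeq(\tau^2/h_j)(1+s_j^2/h_j^2)K_j\preccurlyeq\sigma^{1/3}K_j ,$$
which is at most $K_j/2$ by (B.1). Since $P(y_j=k)\ge1/(6D)$ on $\mathcal J$, Lemma 3(a) gives $Ef\ge R(c)/(12D)$.

*The fluctuation.* Let $\nabla_if$ be the change in $f$ when $y_i$ is flipped. Theorem 2 of Boucheron et al. (2005) implies that, for any function of independent binary variables and any $\ell\ge2$,
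$$\|f-Ef\|_{L^\ell}\le C\sqrt\ell\,\Big\|\Big\{\sum_i(\nabla_if)^2\Big\}^{1/2}\Big\|_{L^\ell}, \tag{B.8}$$
with $C$ absolute. Take $\ell=5\log n$ and $\Gamma=1+\max_j(a_j/h_j)^2$. By (B.2),
$$\|\Gamma\|_{L^\ell}\le1+n^{1/\ell}\max_j\|a_j/h_j\|_{L^{2\ell}}^2\preccurlyeq1 .$$

Put $t_j=1(y_j=k)\,\partial_xg^\pm(\eta_j^*+a_j-c,s_j)$, and set $t_j=K_j=0$ outside $\mathcal J$. Then $|t_j|\preccurlyeq\Gamma K_j/\sigma$. Only labels in $A$ affect $f$. Flipping $y_i$ adds $(1-2y_i)\bar U_{ji}$ to each $a_j$. By Taylor's theorem, Lemma 3(b) and (2.2),
$$|\nabla_if|\preccurlyeq|(\bar Ut)_i|+\Gamma\sigma^{-2}\sum_j\bar U_{ji}^2K_j+\Gamma K_i .$$
The last term covers the change in the factor $1(y_i=k)$. For it we also use $|1(x+u>0)-1(x>0)|\le(1+u^2)K(x)$.

The symmetric matrix with entries $\bar U_{ji}^2$ has row sums $\preccurlyeq\tau^2\le\sigma$, so its operator norm is $\preccurlyeq\sigma$. Since $\|\bar U\|_{op}\preccurlyeq1$ and $\sum_jK_j^2\le R(c)$, we obtain
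$$\sum_i(\nabla_if)^2\preccurlyeq\Gamma^2R(c)/\sigma^2 .$$
By (B.8) and Markov's inequality, $|f-Ef|\preccurlyeq\sqrt{R(c)}/\sigma$ with probability at least $1-e^{-\ell}=1-n^{-5}$. By the arithmetic-geometric mean inequality, this deviation is at most $R(c)/(24D)+n^{C\delta}\sigma^{-2}$. □

*Proof of Theorem 1.* Part (i) is (A.2), which holds for all $n$ and $p$. Areas never exceed 1, so after enlarging $C$ it suffices to prove (ii) and (iii) for $n\ge n_0$. We first show that
$$\Lambda\le n^{1-\varepsilon/20}\sigma. \tag{B.9}$$
Fix an arbitrary $\beta^*$ and consider the three forms that $F_k^\pm$ can take.

*Step III.b.* An arrangement of $n$ hyperplanes in $\mathbb R^p$ has at most $\sum_{l\le p}2^l\binom nl\le(2n+1)^p$ faces. This bounds the number of sign vectors of $V$. By Hoeffding's inequality and a union bound, $\eta^*$ satisfies (A.1) with probability at least $1-1/n$. In that case, using $v=\pm(\eta^*-\eta^\dagger)$ in the two instances of (A.1) gives
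$$\sum_i|\pi(\eta_i^*)-\pi(\eta_i^\dagger)|\le2n\nu^2 .$$
At most $2n\nu$ terms exceed $\nu$, so $F_k^-\le N_k\le F_k^+$ everywhere.

*Step III.a with (2.1).* We claim that, with probability at least $1-\max(\alpha/4,2/n)$,
$$|a_j|\le(\gamma/2)(s_j+\sigma)\quad\text{for all }j\in A. \tag{B.10}$$
If $\log n\le p/\alpha$, use (B.2) with $t=2\log n$. Otherwise, let $\Sigma$ be the covariance matrix of $a$, which has rank at most $p$, and let $\Sigma^+$ be its pseudoinverse. Then $a_j^2\le s_j^2\,a^T\Sigma^+a$ and $E(a^T\Sigma^+a)\le p$, so Markov's inequality proves the claim.

Under (B.10), every regular $j\in A$ has $|\hat\eta_j-\eta_j^*|\le\gamma(\hat s_j+\sigma)$. Thus for every regular index, in $A$ or not, the terms of $F_k^-$ and $F_k^+$ bracket $1(\eta_j^*>c)$. On $\mathcal E$, Lemma 2 gives $\pm(F_k^\pm-N_k)\ge-n^{1+C\delta}\sigma^{10/9}$ everywhere.

*Step III.a with (2.3).* With probability $1-O(1/n)$, three things hold: the event $\mathcal E$, the bound $\Gamma\preccurlyeq1$ from (B.2), and the conclusion of Lemma 4 for both signs, both classes and all $c\in n^{-2}\mathbb Z\cap[-n,n]$.

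Let $\mathcal R_k\subset\mathcal J$ be the set of regular indices in $\mathcal I_k\cap A$. For $j\in\mathcal R_k$ and $s$ between $s_j$ and $\hat s_j$, we have $h(s)/h_j\in[1/2,2]$. Lemma 3(b) and (2.2) then give
$$|g^\pm(\hat\eta_j-c,\hat s_j)-g^\pm(\eta_j^*+a_j-c,s_j)|\preccurlyeq\sigma^{1/9}K_j .$$
By (B.1), these differences sum to at most $R(c)/(24D)$. Removing an irregular term from $f$ changes it by $\preccurlyeq1$. Hence, at all grid points,
$$\pm\sum_{j\in\mathcal R_k}\{g^\pm(\hat\eta_j-c,\hat s_j)-1(\eta_j^*>c)\}\ge-n^{C\delta}(n\sigma^{10/9}+\sigma^{-2}). \tag{B.11}$$

The sum of the $g^\pm$ terms is Lipschitz in $c$ with constant $\preccurlyeq n/\sigma\le n^{3/2}$, and the sum of the indicators is nonincreasing. Comparing with the grid point on the left for the sign $+$, and on the right for the sign $-$, extends (B.11) to $[-n,n]$. For $|c|>n$, we have $|\hat\eta_j|,|\eta_j^*|\le M+1$ and $h(\hat s_j)\le1$, so Lemma 3(b) bounds each term in absolute value by $\preccurlyeq n^{-2}$. Thus (B.11) holds on $\mathbb R$.

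Regular indices outside $A$ contribute to $F_k^\pm-N_k$ with the correct sign, and each irregular index contributes $\preccurlyeq1$ in absolute value. So $\pm(F_k^\pm-N_k)$ obeys the lower bound in (B.11), with a larger $C$. In this range of $p$,
$$\sigma^{-2}=n\sigma\sqrt{n/p^3}\le n^{1-3\varepsilon/2}\sigma .$$

The exceptional events have total probability at most $\alpha/4+O(1/n)\le\alpha$, uniformly in $\beta^*$. Together with (B.1), this proves (B.9).

*The area.* By Step V,
$$m_k\,\mathrm{Area}(CI_k)\le2\Lambda+\int(F_k^+-F_k^-)\,d\pi$$
unless the band is empty. In Step III.b the integral is at most $6n\nu$.

In Step III.a, the indices outside $A$ contribute at most $|A^c|\sigma^{4/9}\preccurlyeq n\sigma^{10/9}$. For $j\in A$, admissibility gives $|a_j^\circ|\le1$, so $\pi'(\hat\eta_j)\le eW_{jj}^\circ$. The definition of $U^\circ$ gives $\hat s_j^2\le U_{jj}^\circ$ and $\mathrm{tr}(W^\circ U^\circ)\le p$. By the Cauchy–Schwarz inequality,
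$$\sum_{j\in A}\pi'(\hat\eta_j)(\hat s_j+\sigma)\le Cn\sigma. \tag{B.12}$$
Also $\max_j(\hat s_j+\sigma)\preccurlyeq\tau$ and $\sum_j(\hat s_j+\sigma)\preccurlyeq n\sigma$.

Under (2.1), we have $\gamma(\hat s_j+\sigma)\le1$, so (B.12) bounds the contribution of $A$ by $C\gamma n\sigma$. Under (2.3), Lemma 3(c) and (B.12) bound it by $Cn\sigma/\sqrt M+n^{1+C\delta}\sigma^{4/3}$. In both cases (B.1) and (B.9) give
$$m_k\,\mathrm{Area}(CI_k)\le C(\alpha,\varepsilon)\,n\,r(n,p)$$
whenever an admissible vector exists. Under the hypothesis of (ii), one exists on $\mathcal E$, which proves (ii). Since $r(n,p)\le C(p\log n/n)^{1/4}$, the bounds for Steps III.a and III.b together prove (iii). □

*Proof of Theorem 2.* We use two constructions.

*A lower bound of order $\sqrt{p/\{n\log(2p)\}}$ for all $p\le n^{1-\varepsilon}$.* This uses the moment matching method of Lepski et al. (1999) and Cai and Low (2011). Let $z$ be uniform on the $p$ coordinate vectors. Put
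$$\iota=(1-2\alpha)/8,\qquad L=\lceil\log(2p/\iota)\rceil,\qquad R_0^2=e^{-3}Lp/n ,$$
so that $R_0\le1/2$ for large $n$. For $b=0,1$, let $\mu_b$ be the law of $(1+R_0\,\mathrm{Re}\,\chi)/2$, where $\chi$ is uniform on the complex solutions of $\chi^L=(-1)^b$. Under prior $b$, the $p$ probabilities $\pi(\beta_l^*)$ are i.i.d. from $\mu_b$. They lie in $[1/4,3/4]$, so all scores are bounded by 2. The two laws have the same moments of order below $L$.

Consider a category with $N$ observations. Relative to the uniform law, its labels have density $E\prod_i\{1+R_0\,\mathrm{Re}\,\chi\,(2y_i-1)\}$. Expand the product and apply Parseval's identity. The total variation distance between the two mixtures is at most $\{\sum_{l\ge L}\binom NlR_0^{2l}\}^{1/2}$. Now sum over categories and use $E\binom Nl\le(n/p)^l/l!$. The two laws of the whole data set are within total variation distance
$$p\Big\{\sum_{l\ge L}\frac{(e^{-3}L)^l}{l!}\Big\}^{1/2}\le2pe^{-L}\le\iota .$$

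Let $\varphi$ be the distance to the support of $\mu_0$, and put
$$\Phi=\frac1{m_1}\sum_{j\in\mathcal I_1}\varphi\{\pi(\eta_j^*)\}=\varphi(0)+\int\varphi'\{\pi(c)\}\,Sens_0(c)\,d\pi(c).$$
As $|\varphi'|\le1$, the values of this functional at two curves inside a band differ by at most its area. Under prior 0, $\Phi=0$.

The $L+1$ possible values of $\mathrm{Re}\,\chi$ are the Chebyshev points, and they alternate between $b=0$ and $b=1$. Their $l$th gap is at least $\min(l,L+1-l)/L^2$, and each has mass at most $2/L$. Hence $\mu_1(\varphi\le tR_0/L)\le Ct$ for all $t>0$.

Take $t=\iota/(16C)$. Under prior 1, Markov's inequality shows that, with probability at least $1-\iota$, at most $|\mathcal I_{tst}|/16$ test cases have $\varphi\le tR_0/L$. For large $n$, also $m_1\ge|\mathcal I_{tst}|/8$ with probability at least $1-\iota$. On these two events $\Phi\ge tR_0/(2L)$.

Under prior 1, the band contains a curve with $\Phi=0$ with probability at least $1-\alpha-\iota$. It contains the true curve with probability at least $1-\alpha$. So its area is at least $tR_0/(2L)$ with probability at least $1-2\alpha-3\iota=5\iota$. The same then holds for some $\beta^*$ in the support of prior 1. This proves the theorem for $p\ge n^{1/3+\varepsilon}$, and also for $p$ below any absolute constant $p_0$.

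*The range $p_0\le p\le n^{1/3}/\log n$.* Let $d=p-1$ and $H=\lfloor\min(e^{d/20},n^{1/3}/3)\rfloor$. For large $p_0$ and $n$, we have $H\ge d\ge400$. There are unit vectors $u_1,\dots,u_H\in\mathbb R^d$ with
$$|u_k^Tu_l|\le1/2\quad(k\ne l),\qquad H^{-2}\sum_{k,l}(u_k^Tu_l)^2\le4/d. \tag{B.13}$$
Indeed, independent normalized sign vectors violate the first condition with probability at most $H^2e^{-d/8}<1/2$, and the second with probability at most $1/2$.

Let $z$ be uniform on the $H$ *types* $(k/H,u_k)$. Take $\beta^*=(1,v)$ with prior $v\sim N(0,\sigma^2I_d)$, and put
$$\mathcal B=\{v:\max_k|u_k^Tv|<1/(2H)\}.$$
Since $H^2\sigma^2\le1/(9\log n)$, we have $P(v\notin\mathcal B)\le2Hn^{-9/8}\to0$. On $\mathcal B$, the scores of different types lie in fixed disjoint subintervals of $(0,2)$. By Chernoff's bound, with probability tending to one, each type occurs at most $2n/H$ times and makes up at least a fraction $1/(4H)$ of $\mathcal I_1$. Fix such data.

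Let $\mathcal S$ be the set of $v\in\mathcal B$ whose curve $Sens_0$ lies in the band, and let $\ell_k$ be the diameter of $\{u_k^Tv:v\in\mathcal S\}$. If $c$ lies strictly between two scores of type $k$ arising from $\mathcal S$, the corresponding curves differ at $c$ by at least $1/(4H)$. Hence
$$\mathrm{Area}(CI)\ge\frac{\pi'(2)}{4H}\sum_k\ell_k .$$

Put $t=\sigma\sqrt{\log H}/3$ and suppose that $\mathrm{Area}(CI)\le\pi'(2)t/32$. Then $\ell_k<t/2$ for at least $3H/4$ types. By (B.13), at least $H/2$ types satisfy
$$\sum_{i=1}^n(u_k^Tu_{\mathrm{type}(i)})^2\le16n/d\le32/\sigma^2 .$$
Call a type *good* if it has both properties. There are at least $H/4$ good types.

We now use the shifting argument behind the dual Sudakov inequality (see Ledoux and Talagrand, 1991). Let $\psi$ be the posterior density of $v$. Since $\pi'\le1/4$, the second derivative of $\log\psi$ along a good direction $u_k$ is at least $-9/\sigma^2$. Therefore
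$$\psi(v+tu_k)+\psi(v-tu_k)\ge2\psi(v)e^{-9t^2/(2\sigma^2)}=2\psi(v)/\sqrt H. \tag{B.14}$$
The sets $\mathcal S\pm tu_k$, over good $k$, are pairwise disjoint. Otherwise (B.13) would give $v,v'\in\mathcal S$ and a good $k$ with $|u_k^T(v-v')|\ge t/2>\ell_k$. Integrating (B.14) over $\mathcal S$ and summing over good $k$ gives $\int_{\mathcal S}\psi\le2/\sqrt H\le1/10$.

Averaging over the data, we obtain
$$1-\alpha-o(1)\le P(v\in\mathcal S)\le1/10+P\{\mathrm{Area}(CI)>\pi'(2)t/32\}+o(1).$$
So for large $n$, some $v\in\mathcal B$ has $\mathrm{Area}(CI)>\pi'(2)t/32$ with probability at least $1/4$. Finally, $\log H$ is of order $\min(p,\log n)$, so $t$ is of order $r(n,p)$. □

## C Proof of Proposition 1

Write $z=(z^{(1)},z^{(2)},z^{(3)})$. The expected log-likelihood of the working model is strictly concave. Its gradient at $(1,0)$ has coordinates $E[z^{(1)}\{y-\pi(z^{(1)})\}]$ and $E[z^{(3)}\{y-\pi(z^{(1)})\}]$. The first is zero because $z^{(1)}$ equals either $0$ or $\eta^*$. The second is zero by the symmetry of $S$. The fitted coefficients therefore converge to $(1,0)$, and $\hat\eta^*-\eta_{tr}=BX+o_P(1)$.

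Since $B$ is independent of $(X,y)$, the variable $BX$ is zero with probability $1-\alpha/4$ given $y=1$. Hence $q_{lo}$ and $q_{up}$ both tend to zero in probability.

Let $T(c)=P(X>c\mid y=1)\in(0,1)$. By the law of large numbers and monotonicity, both endpoints of $CI_{cf}(c)$ converge in probability, uniformly on $\mathcal C$, to
$$P(z^{(1)}>c\mid y=1)=(1-\alpha/4)T(c)+(\alpha/4)1(c<0).$$
Meanwhile $Sens_0$ converges uniformly to $T$. The two limits differ by $(\alpha/4)|T(c)-1(c<0)|$, which is bounded away from zero on $\mathcal C$. □

## References

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *arXiv:2004.09477*.

Boucheron, S., O. Bousquet, G. Lugosi, and P. Massart (2005). Moment inequalities for functions of independent random variables. *Annals of Probability 33*, 514–560.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics 39*, 1012–1041.

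Chardon, H., R. Pathak, and N. Zhivotovskiy (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. *arXiv:2608.02507*.

Cohen, M. B., Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford (2015). Uniform sampling for matrix approximation. In *Innovations in Theoretical Computer Science*. arXiv:1408.5099.

Dunagan, J. and S. Vempala (2004). Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences 68*, 335–373.

Han, Y., J. Jiao, and T. Weissman (2018). Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. In *Conference on Learning Theory*. arXiv:1802.08405.

Hsu, Y.-C. and R. P. Lieli (2021). Inference for ROC curves based on estimated predictive indices. *arXiv:2112.01772*.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

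Lee, Y., E. Tchetgen Tchetgen, and E. Dobriban (2024). Batch predictive inference. *arXiv:2409.13990*.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields 113*, 221–253.

Li, Y. and M. M. Engelhard (2026). Extending ROC analysis to uncertainty-aware risk prediction with an interval-based AUC (iAUC). *arXiv:2602.04775*.

Stefanski, L. A. and R. J. Carroll (1990). Deconvoluting kernel density estimators. *Statistics 21*, 169–184.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bulletin of the American Mathematical Society 12*, 183–216.

Vinayak, R. K., W. Kong, G. Valiant, and S. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. In *International Conference on Machine Learning*.

Zheng, Z., B. Yang, and P. X.-K. Song (2025). Classification uncertainty quantification: A comparison between bootstrap and conformal ROC confidence bands. *Statistica Sinica*, preprint SS-2025-0127. doi:10.5705/ss.202025.0127.
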